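# On the Gap between Egalitarian and Utilitarian Optimization under Compiled NNF Constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

In the complexity map of Le Berre, Lonca and Marquis for optimization under compiled constraints, the utilitarian aggregator $\Sigma$ and the egalitarian aggregator *leximax* have the same status in every cell. We determine how far this agreement extends to arbitrary constraints, for linear objective functions. Suppose that a constraint over $N$ variables is accessed through an exact leximax optimizer, which accepts weighted bases mentioning each variable at most $K$ times. With $N^h$ calls, for $3\le h\le N^{1/4}$ and $K\le 2^{N^{1/4}}$, the best ratio for minimizing a sum of non-negative costs is $1+\Theta(\min\{\lambda,\sqrt\lambda\})$, where $\lambda=N/(hK)$. For fixed $h$ and $K$, this is $\Theta(\sqrt N)$. For maximizing a sum of non-negative rewards with polynomially many calls and $K\le N$, the best ratio is $\Theta(\log(2N)/\log(K+1))$. These black-box bounds are unconditional. We then construct explicit languages between DNNF and NNF on which they become NP-hardness results: up to a factor $N^\delta$ for costs when $K$ is a fixed power of $N$, and up to a constant factor for rewards when $K$ is fixed. On a further such language, leximax optimization is polynomial for all linear bases and $\Sigma$ optimization is NP-hard.

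## 1 Introduction

A configuration engine typically receives two kinds of requests about the same constraints. In package management, one user ranks her concerns: remove as few installed packages as possible and, subject to this, add as few new ones as possible. Another user wants to minimize the total download size. The first request is a leximax query and the second is a $\Sigma$ query. If the constraints have been compiled into a form that answers requests of the first kind, how well can those of the second kind be answered?

Le Berre, Lonca and Marquis (2014) classified both queries for the languages of the knowledge compilation map (Darwiche and Marquis 2002) and for several families of objective functions. Every entry of their classification holds for both aggregators. In particular, DNNF supports both for linear objective functions (their Proposition 3). For linear functions, one direction of this agreement is a general law, since priorities can be simulated by exponentially spaced weights. This article is about the other direction.

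In their framework, objective functions are multi-sets of weighted formulae. Repeating a weighted literal $K$ times amounts to giving it an integer coefficient $K$. A leximax optimizer can therefore minimize sums with small coefficients, on any number of priority levels at once. We call the largest number of occurrences of a variable in a base its *multiplicity*. With multiplicity $K$ and $N$ variables, rounding and scaling (Ibarra and Kim 1975) approximates a sum of costs within $1+O(N/K)$. The question is whether priority levels and adaptive calls can do better.

The knapsack problem does not settle it. Under a single covering inequality, $\Sigma$ is NP-hard and leximax is solved greedily for positive bases of multiplicity one. But $\Sigma$ has an approximation scheme there. Moreover, leximax becomes NP-hard once repetitions are allowed, because $Ax\ge_{\rm lex}\mathbf 1$ is a single inequality and minimizing $Ax$ lexicographically under it decides exact cover.

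Our contribution is a tight answer, summarized in Figure 1. With a fixed polynomial number of calls, scaling is optimal up to a constant factor for $N\le K\le 2^{N^{1/4}}$. For $K\le N$ the right ratio is $\Theta(\sqrt{N/K})$. Rewards behave very differently, with a logarithmic ratio. The lower bounds are first proved for black-box algorithms, and then turned into NP-hardness results for explicit supersets of DNNF. Hence the leximax half of the DNNF result extends to languages to which the $\Sigma$ half does not, unless P = NP.

Several earlier works are related. Frank and Tardos (1987) reduce weights to polynomial bit length, which leaves their magnitude exponential. Crescenzi, Silvestri and Trevisan (2001) remove weights from specific problems by modifying the instance, an option that is not available for a compiled constraint. Jansen, Roy and Włodarczyk (2021) give conditional lower bounds on compressing the weights of specific problems. Hartman et al. (2025) reduce leximin optimization over lotteries to utilitarian optimization, which is the opposite direction to ours. To our knowledge, the ratios determined here were not known.

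We also borrow techniques. Hiding a good solution behind a known family of poor ones is the method of Lee, Onn and Weismantel (2009; 2010), who use it for non-linear objectives and an unrestricted linear oracle. Using list-decodable codes to turn oracle bounds into hardness results is an idea of Dobzinski and Vondrák (2012). Our upper bounds combine scaling with partial enumeration (Sahni 1975) and with the usual grouping of weights into geometric ranges.

After the preliminaries, Section 3 deals with costs, Section 4 with rewards and Section 5 with explicit languages. All proofs are in the appendix.

## 2 Formal Preliminaries

An interpretation is identified with its set $X$ of true variables. NNF is the language of circuits built from literals, constants, $\wedge$ and $\vee$. DNNF is the subset in which the children of each $\wedge$-node share no variable. A language satisfies **CO** if consistency is decidable in polynomial time. It satisfies **CD** if the conditioning $\phi\mid\gamma$ of a formula by a consistent term can be computed within the language in polynomial time. We write $N$ for the number of variables of the constraint $\phi$. Logarithms are in base 2.

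A *linear base* is a finite multi-set of pairs $(l,v)$, where $l$ is a literal and $v$ a rational weight. Under $X$, such a pair scores $v$ if $X$ satisfies $l$, and $0$ otherwise. The aggregator $\Sigma$ adds the scores. The aggregator leximax sorts them in non-increasing order and compares the resulting vectors lexicographically. In both cases, OPT$[L,\mathcal F,\oplus]$ asks for a minimal model of $\phi\in L$, given a base from $\mathcal F$. The family $\mathcal L$ contains all linear bases, and $\mathcal L^+_+$ those with positive literals and non-negative weights.

Given non-negative weights $w$ on the variables, let $w(X)=\sum_{x\in X}w(x)$. The *cost problem* is to minimize $w(X)$ over the models of $\phi$; this is OPT$[L,\mathcal L^+_+,\Sigma]$. The *reward problem* is to maximize $w(X)$, which corresponds to the base of all pairs $(x,-w(x))$. Approximation ratios are at least 1 in both cases.

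**Definition 1 (multiplicity).** The multiplicity of a linear base is the largest number of its pairs that mention the same variable.

**Definition 2 ($K$-objective).** A $K$-objective maps each variable $x$ to a vector $c(x)\in\{-K,\dots,K\}^d$, for some $d$. Vectors are ordered lexicographically, and $c(X)=\sum_{x\in X}c(x)$. A set $X$ *beats* a family $\mathcal D$ if $c(X)<c(Y)$ for all $Y\in\mathcal D$.

**Lemma 1.** *From a linear base of multiplicity at most $K$, one can compute in polynomial time a $K$-objective that orders the interpretations as leximax does.*

**Definition 3 (black-box algorithm).** A $K$-algorithm receives $N$ and $w$. It accesses a consistent constraint $\phi$ only through an oracle which returns a leximax-optimal model for any submitted base of multiplicity at most $K$. It may be adaptive and randomized, and its computation is unlimited. It has ratio $\alpha$ if, for every $\phi$, $w$ and correct oracle, it returns with probability at least $1/2$ a model within a factor $\alpha$ of the optimum.

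Our lower bounds hold even if the oracle accepts all $K$-objectives. This covers conditioning and consistency tests. Indeed, to impose a term, one adds a first coordinate equal to $-1$ on its positive variables and to $+1$ on its negative ones.

## 3 Linear Representations of Costs

Throughout, $\rho(\lambda)=\min\{\lambda,\sqrt\lambda\}$.

### 3.1 Intractable Cases

The starting point is that a $K$-objective can make one variable at most about $K$ times more important than another, or infinitely more important, but nothing in between.

**Lemma 2.** *Let $u,v\in\{-K,\dots,K\}^d$ satisfy $v>0$ and $u\le Mv$ for some positive integer $M$. Then $au<sv$ for all positive integers $a,s$ with $s>aK$.*

We build constraints whose cheap model can be found only by using such a missing exchange rate, or by knowing much of the model in advance.

**Definition 4 (cost trap).** A cost trap for $K$ consists of disjoint classes of variables $V_0,\dots,V_k$ and positive integers $\ell_0,\dots,\ell_k,g,W,a,r$ with $aW\ge g+r$. It must be of one of two types:

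- type A: $k=1$ and $r>aK$;
- type B: $k\ge 1$, $a=1$, $r=2g$, $W=3g$ and $2^{k-1}g\ge K$.

Variables cost $1$ in $V_0$, $2^{j-1}W$ in $V_j$ for $j\ge1$, and $0$ elsewhere. A set $X$ is *regular* if $|X\cap V_j|=\ell_j$ for all $j$. All regular sets have the same cost, denoted by $\pi$. The *decoys* are all the sets of cost at least $\pi+g$.

Put $(r_0,a_0)=(r,g+W)$, and $(r_j,a_j)=(2,a+1)$ for $j\ge1$. We require $|V_j|\ge \ell_j+a_j$. Given an objective $c$, let $C_j$ consist of the $\ell_j+a_j$ variables of $V_j$ with the smallest values, ties being broken by index. We say that $c$ *exposes* $X$ if $|(X\cap V_j)\setminus C_j|<r_j$ for some $j$.

**Lemma 3.** *In a cost trap for $K$, a regular set that beats the decoys under a $K$-objective is exposed by that objective.*

The sets $C_j$ do not depend on $X$, so a random regular set is rarely exposed when the classes are large enough. Balancing the parameters gives our main lower bound.

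**Proposition 1.** *There is a constant $\beta>0$ such that the following holds for all large $N$ and all integers $3\le h\le N^{1/4}$ and $1\le K\le2^{N^{1/4}}$. No $K$-algorithm making at most $N^h$ calls has ratio $1+\beta\,\rho(N/(hK))$ for the cost problem.*

### 3.2 Tractable Cases

The bound is attained in all three parameters. Scaling rounds every cost up, and pays a rounding error for each variable of the optimum. Ignoring the lightest variables altogether limits the number of such errors, and this produces the square root.

**Proposition 2.** *For all integers $K\ge1$ and $3\le h\le N$, a deterministic $K$-algorithm with at most $N^h$ calls has ratio $1+4\rho(N/(hK))$ for the cost problem. It runs in time polynomial in $N^h$, $K$ and the size of $w$.*

Consequently, for fixed $h\ge3$ and $1+2^{-N^{1/5}}\le\alpha\le\sqrt N$, the multiplicity needed for ratio $\alpha$ is
$$\Theta\!\left(\frac{N}{\alpha(\alpha-1)}\right).$$
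For $\alpha=1+\varepsilon$ with $\varepsilon\le1$, this is the $N/\varepsilon$ of the classical approximation scheme. In this range, no black-box method can do with asymptotically smaller coefficients, even with unboundedly many priority levels.

## 4 Linear Representations of Rewards

For rewards, the obstacle is a long sequence of classes of equal total value, of which a $K$-objective effectively attends to only one.

**Definition 5 (reward trap).** Let $R=K+1$ and let $k,\ell$ be positive integers. A reward trap for $K$ consists of disjoint classes $V_1,\dots,V_k$ with $|V_j|\ge3\ell_j$, where $\ell_j=\ell R^j$. Variables have reward $R^{k-j}$ in $V_j$, and $0$ elsewhere. A set $X$ is *regular* if $|X\cap V_j|=\ell_j$ for all $j$, so that its reward is $k\ell R^k$. The *decoys* are all the sets of reward at most $3\ell R^k$.

Given $c$, let $C_j$ consist of the $3\ell_j$ variables of $V_j$ with the smallest values, ties being broken by index. We say that $c$ *exposes* $X$ if $|X\cap C_j|>\ell_j/k$ for some $j$.

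**Lemma 4.** *In a reward trap for $K$, a regular set that beats the decoys under a $K$-objective is exposed by that objective.*

**Proposition 3.** *Let $1\le K\le N$ and $\mu=\log(2N)/\log(K+1)$. For the reward problem, a deterministic polynomial-time $K$-algorithm with at most $N$ calls has ratio $12\mu$. Every $K$-algorithm with at most $2^{N^{1/5}}$ calls has ratio $\Omega(\mu)$.*

## 5 Some NP-Hardness Results

An algorithm that reads the compiled formula is not bound by black-box arguments. We now show that reading it does not help in general.

We replace the random regular set by a family of regular sets $X(z)$, indexed by $z\in\{0,1\}^m$ and computable in polynomial time. The trap has $N=m^{O(1)}$ variables. Outside its classes, there is a variable $y_C$ for each clause $C$ with at most three literals over $z_1,\dots,z_m$. The set $X(z)$ contains $y_C$ exactly when $z$ falsifies $C$, and contains no other variable outside the classes.

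The string $z$ can be read from $X(z)$ by looking at the unit clauses. Hence one can construct in polynomial time an NNF circuit $\phi_m$, mentioning all $N$ variables, whose models are the decoys and the sets $X(z)$.

Let $L$ consist of DNNF and of the formulae $\phi_m\mid\gamma$, for all sufficiently large $m$ and all consistent terms $\gamma$ over the variables of $\phi_m$, including the empty one. Each $\phi_m\mid\gamma$ is conjoined with a variable-free tautology whose shape spells out $m$ and $\gamma$. Membership in $L$ is then decidable in polynomial time.

**Lemma 5.** *Suppose that $\phi_m$ comes from a cost trap for $K(m)$, or from a reward trap for $K(m)$. Suppose also that, given a $K(m)$-objective, one can compute in polynomial time a list containing every $z$ such that $X(z)$ is exposed. Then $L$ satisfies **CO** and **CD**, and leximax optimization on $\phi_m\mid\gamma$ is polynomial for bases of multiplicity at most $K(m)$.*

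For cost traps, the listing procedure comes from the following code.

**Lemma 6.** *For each $\eta\in(0,1]$ there is a constant $b$ with the following property. For all $m\ge2$ and $t\ge1$ with $3tm\le2^m$, there are integers $H\le m^b$ and $U$ with $tH\le U\le m^bt^{1+\eta}$, and $H$-element sets $\Gamma(z)\subseteq[U]$ for $z\in\{0,1\}^m$. The sets are computable in polynomial time. Given $C\subseteq[U]$ with $|C|\le tH$, all $z$ with $\Gamma(z)\subseteq C$ can be listed in time polynomial in $m$ and $t$.*

Call a language *admissible* if it contains DNNF, is contained in NNF, is recognizable in polynomial time, and satisfies **CO** and **CD**. Our first result places no restriction on multiplicity.

**Proposition 4.** *There is an admissible language $L$ such that* OPT$[L,\mathcal L,\mathit{leximax}]$ *is solvable in polynomial time and* OPT$[L,\mathcal L^+_+,\Sigma]$ *is NP-hard.*

By Proposition 2, the cost problem for any such language has a fully polynomial approximation scheme. Under a bound on multiplicity, we recover the ratios of Section 3 up to a factor $N^\delta$.

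**Proposition 5.** *For all rationals $\kappa\ge0$ and $\delta>0$, there is an admissible language on which leximax optimization is polynomial for linear bases of multiplicity at most $N^\kappa$, while the cost problem is NP-hard to approximate within $1+N^{-\delta}\rho(N^{1-\kappa})$.*

For $\kappa=0$, the hardness ratio is $N^{1/2-\delta}$, whereas Proposition 2 always achieves $O(\sqrt N)$.

In Propositions 4 and 5, all hard instances built from 3-CNF formulae on $m$ variables share the constraint $\phi_m$, and only the costs vary. Unless NP $\subseteq$ P/poly, the hardness therefore survives any off-line compilation of $\phi_m$ into a polynomial-size structure, however long the compilation takes.

**Proposition 6.** *For each fixed $K\ge1$, there is an admissible language on which leximax optimization is polynomial for linear bases of multiplicity at most $K$, while the reward problem is NP-hard to approximate within $\log N/(13\log(K+1))$ for large $N$.*

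| Problem | Multiplicity | Best black-box ratio | NP-hard on some admissible language |
|---|---|---|---|
| Costs | $K\le N$ | $\Theta(\sqrt{N/K})$ (P1, P2) | within $1+N^{-\delta}\sqrt{N/K}$, for $K=N^\kappa$ (P5) |
| Costs | $N\le K\le2^{N^{1/4}}$ | $1+\Theta(N/K)$ (P1, P2) | within $1+N^{1-\delta}/K$, for $K=N^\kappa$ (P5) |
| Costs | any polynomial | approximation scheme (P2) | exact optimization (P4) |
| Rewards | $K\le N$ | $\Theta\big(\frac{\log 2N}{\log(K+1)}\big)$ (P3) | within $\frac{\log N}{13\log(K+1)}$, for fixed $K$ (P6) |

*Figure 1: What leximax optimization yields for $\Sigma$, with $N^h$ calls for a fixed $h\ge3$. The label P$i$ refers to Proposition $i$.*

## 6 Conclusion

Unless P = NP, the agreement between $\Sigma$ and leximax in the map of Le Berre, Lonca and Marquis is a property of the languages in that map and does not extend to all supersets of DNNF. For linear objective functions, we have determined up to constant factors what a leximax optimizer guarantees for sums as a black box, in the ranges of Figure 1.

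Our languages are designed for the separation, and we do not know a language in practical use that exhibits the square-root gap. Removing the factor $N^\delta$ from Proposition 5 and treating rewards with $K>N$ also remain open.

## References

Crescenzi, P.; Silvestri, R.; and Trevisan, L. 2001. On weighted vs unweighted versions of combinatorial optimization problems. *Information and Computation* 167(1):10–26.

Darwiche, A., and Marquis, P. 2002. A knowledge compilation map. *JAIR* 17:229–264.

Dobzinski, S., and Vondrák, J. 2012. From query complexity to computational complexity. In *Proc. STOC*.

Frank, A., and Tardos, É. 1987. An application of simultaneous Diophantine approximation in combinatorial optimization. *Combinatorica* 7(1):49–65.

Guruswami, V., and Sudan, M. 1999. Improved decoding of Reed–Solomon and algebraic-geometry codes. *IEEE Transactions on Information Theory* 45(6):1757–1767.

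Guruswami, V.; Umans, C.; and Vadhan, S. 2009. Unbalanced expanders and randomness extractors from Parvaresh–Vardy codes. *JACM* 56(4).

Hartman, E.; Aumann, Y.; Hassidim, A.; and Segal-Halevi, E. 2025. Reducing leximin fairness to utilitarian optimization. In *Proc. AAAI*.

Ibarra, O. H., and Kim, C. E. 1975. Fast approximation algorithms for the knapsack and sum of subset problems. *JACM* 22(4):463–468.

Jansen, B. M. P.; Roy, S. K.; and Włodarczyk, M. 2021. On the hardness of compressing weights. arXiv:2107.02554.

Le Berre, D.; Lonca, E.; and Marquis, P. 2014. On the complexity of optimization problems based on compiled NNF representations. arXiv:1410.6690.

Lee, J.; Onn, S.; and Weismantel, R. 2009. Approximate nonlinear optimization over weighted independence systems. *SIAM Journal on Discrete Mathematics* 23:1667–1681.

Lee, J.; Onn, S.; and Weismantel, R. 2010. Intractability of approximate multi-dimensional nonlinear optimization on independence systems. arXiv:1001.5056.

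Sahni, S. 1975. Approximate algorithms for the 0/1 knapsack problem. *JACM* 22(1):115–124.

## Appendix: Proofs

**Proof 1 (Lemma 1).** List the weights of the base, together with $0$, in decreasing order $v_1>\dots>v_d$. Let $n_i(X)$ be the number of scores equal to $v_i$ under $X$. All score vectors have the same length, so leximax compares interpretations as the lexicographic order compares the vectors $(n_1(X),\dots,n_d(X))$.

A pair on the variable $x$ contributes to $n_i$ a constant, the truth value of $x$, or one minus that value. Thus $n_i$ is an affine function with integer coefficients in $[-K,K]$. Dropping the constant terms gives $c$. ∎

**Proof 2 (Lemma 2).** Let $t$ be the first non-zero coordinate of $v$, so that $v_t\ge1$. If $u$ has a non-zero coordinate before $t$, the first such coordinate is negative because $u\le Mv$. Then $au<0<sv$. Otherwise both vectors vanish before $t$, and $au_t\le aK<s\le sv_t$. ∎

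**Proof 3 (Lemma 3).** Suppose that $X$ beats the decoys and is not exposed. Let $\theta_j$ be the largest value of $c$ on $C_j$. The set $X\cap V_j$ has at least $r_j$ elements of value at least $\theta_j$. The set $C_j\setminus X$ has at least $a_j$ elements, all of value at most $\theta_j$.

Choose integers $e_j\in[-r_j,a_j]$. In each class, remove $-e_j$ elements of the first kind if $e_j<0$, and otherwise add $e_j$ elements of the second kind. The resulting set $Y$ satisfies
$$c(Y)\le c(X)+\sum_je_j\theta_j,\qquad w(Y)=\pi+e_0+W\sum_{j\ge1}2^{j-1}e_j .$$
If $w(Y)\ge\pi+g$, then $Y$ is a decoy, and hence $\sum_je_j\theta_j>0$. This applies to the following choices, where $1\le j<k$ and the unlisted $e_i$ are zero.

| | Choice | Consequence |
|---|---|---|
| (1) | $e_0=g$ | $\theta_0>0$ |
| (2) | $e_0=g+W,\ e_1=-1$ | $\theta_1<(g+W)\theta_0$ |
| (3) | $e_0=g,\ e_j=2,\ e_{j+1}=-1$ | $\theta_{j+1}<2\theta_j+g\theta_0$ |
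| (4) | $e_0=-r,\ e_1=a$ | $a\theta_1>r\theta_0$ |
| (5) | $e_0=g,\ e_j=-2,\ e_{j+1}=1$ | $\theta_{j+1}-g\theta_0>2(\theta_j-g\theta_0)$ |

By (1)–(3), we have $\theta_0>0$ and $\theta_k\le M\theta_0$ for some positive integer $M$. So Lemma 2 applies to $u=\theta_k$ and $v=\theta_0$.

In type A, $k=1$ and $r>aK$, so (4) contradicts Lemma 2. In type B, (4) reads $\theta_1-g\theta_0>g\theta_0$. Iterating (5) gives $\theta_k>(2^{k-1}+1)g\theta_0\ge(K+1)\theta_0$, again contradicting Lemma 2. ∎

**Proof 4 (Proposition 1).**

*Parameters.* Let $g=\lfloor N/300\rfloor$. If $K\le g/2$, use type A with
$$a=\Big\lfloor\min\Big\{\sqrt{hg/K},\ \frac g{2K}\Big\}\Big\rfloor\ge1,\qquad r=2aK\le g,\qquad W=\lceil2g/a\rceil\le 3g/a .$$
Then $aW\ge2g\ge g+r$, as required. If $K>g/2$, use type B with the least $k\ge1$ such that $2^{k-1}g\ge K$. Then $2^kg\le4K$, and so $k\le N^{1/4}$.

In both cases, let $|V_0|=\lfloor N/2\rfloor$ and $\ell_0=2r+2\lceil\sqrt N\rceil\le5g$. For $j\ge1$, let $|V_j|=\lfloor N/(2k)\rfloor$ and $\ell_j=9h+1$.

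*The gap.* In type A,
$$\pi=O(aK+\sqrt N+hg/a)=O(\sqrt{hNK}+hK).$$
In type B, $\pi\le5g+30hg2^k=O(hK)$. In both cases, $g/\pi=\Omega(\rho(N/(hK)))$, with an absolute constant.

*Exposure.* Let $X$ be a uniformly random regular subset of the union of the classes, and fix a $K$-objective. When sampling from $V_j$ without replacement, $s$ specified draws all fall in $C_j$ with probability at most $(|C_j|/|V_j|)^s$.

In class $0$, we have $|C_0|\le9g\le|V_0|/16$. Exposure requires at least $\ell_0/2$ elements of $X$ in $C_0$. Its probability is at most $2^{\ell_0}16^{-\ell_0/2}\le2^{-2\sqrt N}$.

In a class $j\ge1$, the ratio $|C_j|/|V_j|$ is $O(N^{-3/8})$ in type A, since $a\le\sqrt{hN}$. It is $O(N^{-1/2})$ in type B. So it is at most $N^{-1/3}$ for large $N$. Exposure requires $9h$ of the $9h+1$ elements to be in $C_j$, and has probability at most $(9h+1)N^{-3h}$.

Summing over the classes, the objective exposes $X$ with probability at most $N^{-2h}$.

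*The adversary.* Let the models of $\phi$ be $X$ and the decoys. For each objective, fix an optimal decoy independently of $X$. The oracle returns that decoy unless $X$ beats the decoys, in which case it returns $X$. This is a correct oracle.

Fix the random choices of the algorithm, and consider its run when it always receives the fixed decoys, stopped after $N^h$ calls. The calls and the output of this run do not depend on $X$. With probability at least $1-N^{-h}$, none of these calls exposes $X$, and then Lemma 3 shows that the actual run is the same. The output of the fixed run equals $X$ with probability at most $1/N$.

By averaging, there is an $X$ that the algorithm outputs with probability $o(1)$. Every other model costs at least $(1+g/\pi)\,w(X)$. ∎

**Proof 5 (Proposition 2).** Let $p=h-2\ge h/3$. Consider a set $G$ of at most $p-1$ variables and two numbers $\theta,\tau\ge0$. Define
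$$F=\{x\notin G:w(x)>\theta\},\qquad I=\{x\notin G:\tau<w(x)\le\theta\}.$$
Submit the base with one pair $(x,2)$ for each $x\in F$, and $n_x=\lceil Kw(x)/\theta\rceil\le K$ copies of $(x,1)$ for each $x\in I$.

Do this for all $G$, and for all $\theta,\tau$ among $0$ and the costs of the variables. Return the cheapest answer. The number of calls is at most $(N+1)^{p+1}\le N^h$. An arbitrary real $\tau\ge0$ gives the same base as one of the values tried, so the analysis may choose $\tau$ freely.

Let $X^*$ be optimal, of cost $o$. Let $G$ consist of its $p-1$ most costly elements, or of all of them if there are fewer. Let $\theta$ be the largest cost in $X^*\setminus G$, or $0$ if that set is empty. Then $\theta\le o/p$ and $X^*\cap F=\emptyset$.

The answer $Y$ therefore avoids $F$ and satisfies $\sum_{Y\cap I}n_x\le\sum_{X^*\cap I}n_x$. Hence
$$w(Y)\le w(G)+N\tau+\frac\theta K\sum_{x\in X^*\cap I}n_x\le o+N\tau+\frac{o}{pK}\,|X^*\cap I| .$$
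Taking $\tau=0$ gives $w(Y)\le(1+N/(pK))\,o$, which also covers the case $o=0$. If $o>0$, take $\tau=o/\sqrt{pKN}$. Since $|X^*\cap I|\le o/\tau$, this gives $w(Y)\le(1+2\sqrt{N/(pK)})\,o$. The claim follows from $p\ge h/3$. ∎

**Proof 6 (Lemma 4).** Let $X$ be regular and not exposed. We find a decoy whose value is at most $c(X)$.

Let $\theta_j$ be the largest value on $C_j$, and let $J=\{j:\theta_j<0\}$. Let $Z$ be obtained from $X$ by deleting, in each class, the elements outside $C_j$. Then $w(Z)\le\ell R^k$. At most $\ell_j$ elements were deleted from $V_j$, each of value at least $\theta_j$. So
$$c(X)\ge c(Z)+\sum_{j\in J}\ell_j\theta_j .$$
If $J$ is empty, $Z$ is the required decoy.

Otherwise, let $t$ be the first coordinate at which some $\theta_j$ with $j\in J$ is non-zero. Let $i$ be the largest $j\in J$ with $\theta_{j,t}\ne0$. Then $\theta_{i,t}\le-1$. Since $K\sum_{j<i}\ell_j=\ell(R^i-R)<\ell_i$, we have
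$$\sum_{j\in J}\ell_j\theta_{j,t}>\ell_i\theta_{i,t}-\ell_i\ge2\ell_i\theta_{i,t}.$$
Earlier coordinates vanish on both sides, so $c(X)>c(Z)+2\ell_i\theta_i$.

Add to $Z$ any $2\ell_i$ elements of $C_i\setminus X$. The resulting set has reward at most $3\ell R^k$, so it is a decoy. Its value is at most $c(Z)+2\ell_i\theta_i<c(X)$. ∎

**Proof 7 (Proposition 3).**

*Upper bound.* If all rewards are zero, any call suffices. Otherwise, for each positive reward $\theta$, let $I_\theta=\{x:\theta/(K+1)<w(x)\le\theta\}$. Submit $n_x=\lceil Kw(x)/\theta\rceil$ copies of $(x,-1)$ for each $x\in I_\theta$, and keep the best answer over all $\theta$.

The answer $Y$ for $\theta$ maximizes $\sum_{Y\cap I_\theta}n_x$. On $I_\theta$ we have $w(x)\le\theta n_x/K\le3w(x)$. Thus $w(Y)\ge w(X^*\cap I_\theta)/3$, where $X^*$ is optimal.

Let $v$ be the largest reward in $X^*$. The elements of reward below $v/(2N)$ contribute at most half of $w(X^*)$. Cover the other elements of $X^*$ by sets $I_\theta$, always taking for $\theta$ the largest reward not yet covered. This uses at most $1+\mu\le2\mu$ sets. One of them carries reward at least $w(X^*)/(4\mu)$, which gives ratio $12\mu$.

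*Lower bound.* Let $k=\lfloor\log N/(4\log R)\rfloor$. If $k\le3$, then $\mu=O(1)$ and there is nothing to prove. Otherwise, use the reward trap with $\ell=\lceil N^{1/4}\rceil$ and $|V_j|=\lfloor N/k\rfloor$, so that $\ell_j\le2\sqrt N$.

Put $s=\lfloor\ell_j/k\rfloor+1$. For large $N$, a fixed objective exposes a random regular set in class $j$ with probability at most
$$\binom{\ell_j}s\Big(\frac{3\ell_j}{|V_j|}\Big)^s\le\Big(\frac{3ek\,\ell_j}{|V_j|}\Big)^s\le2^{-s}\le2^{-N^{1/4}/\log N}.$$
The sum over $k$ classes and $2^{N^{1/5}}$ calls is $o(1)$. The adversary of Proof 4, with Lemma 4 in place of Lemma 3, then excludes every ratio below $k/3=\Omega(\mu)$. ∎

**Proof 8 (Lemma 5).** We first show that an optimal decoy can be computed in polynomial time for any objective. Variables outside the classes are set according to the sign of their values. Within $V_j$ it suffices to choose a number $n_j$ and take the $n_j$ smallest variables.

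In a reward trap, the rewards are at most $N$, so the textbook knapsack dynamic program applies. In a cost trap, define
$$B_1=\lceil(\pi+g-n_0)/W\rceil,\qquad B_{j+1}=\lceil(B_j-n_j)/2\rceil .$$
The decoy condition is equivalent to $B_{k+1}\le0$. By induction, the possible values of each $B_j$ lie in an interval of length at most $N+1$. Dynamic programming over the pairs $(j,B_j)$ is therefore polynomial.

Now consider $\phi_m\mid\gamma$ and a base of multiplicity at most $K(m)$. Let $c$ be given by Lemma 1. The variables that do not occur in $\phi_m\mid\gamma$ are optimized separately. For the others, set $c$ to zero on the variables of $\gamma$ and add a first coordinate imposing $\gamma$, as in Section 2. This gives a $K(m)$-objective $c'$.

Compute a $c'$-optimal decoy and the list of strings $z$, and take the best of the corresponding models. By Lemma 3 or Lemma 4, this is a $c'$-optimal model of $\phi_m$. If it violates $\gamma$, then $\phi_m\mid\gamma$ is inconsistent. Otherwise it gives the required optimum.

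The empty base yields **CO**. For **CD**, conditioning $\phi_m\mid\gamma$ again amounts to extending $\gamma$ by the new literals on the remaining variables. Finally, DNNF satisfies **CO** and **CD**. ∎

**Proof 9 (Lemma 6).** We use the expanders of Guruswami, Umans and Vadhan (2009), with error $1/2$. For fixed $\eta>0$ and $2\le T\le2^m$, they give a polynomial-time computable map $E:\{0,1\}^m\times[D]\to[M]$ with
$$D=O\big((m\log T)^{1+1/\eta}\big),\qquad M\le D^2T^{1+\eta},$$
such that $|E(S\times[D])|\ge|S|D/2$ whenever $|S|\le T$.

Take $T=3tm$. Let $z^{(i)}$ be $z$ with all bits after the $i$-th replaced by zeros, and define
$$\Gamma(z)=\{(i,e,E(z^{(i)},e)):i\in[m],\ e\in[D]\}.$$
Then $H=mD$ and $U=mDM$ satisfy the upper bounds for a suitable $b$. Also $U\ge tH$, because $M\ge TD/2\ge t$.

Call a prefix of length $i$ *alive* if its $D$ triples with first component $i$ all belong to $C$. If $T$ prefixes of the same length were alive, then $|C|\ge TD/2>tH$, which is false. We can therefore extend prefixes one bit at a time, discard those that are not alive, and always keep fewer than $T$. The surviving strings of length $m$ are exactly those with $\Gamma(z)\subseteq C$. ∎

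**Proof 10 (Propositions 4 and 5).**

*Common construction.* We use cost traps with $a_j\le(a+1)r_j$ for all $j$. This holds automatically for $j\ge1$, and for $j=0$ in type B. Apply Lemma 6 with $t=a+3$, and put
$$V_j=[U]\times[2r_j],\qquad X(z)\cap V_j=\Gamma(z)\times[2r_j].$$
Then $\ell_j=2r_jH$, and $|V_j|\ge\ell_j+a_j$ follows from $U\ge tH$.

Given an objective, mark $u\in[U]$ in class $j$ if more than $r_j$ of its $2r_j$ copies belong to $C_j$. At most $|C_j|/r_j\le2H+a+1\le tH$ elements are marked. If $X(z)$ is exposed in class $j$, then every element of $\Gamma(z)$ is marked in that class. Applying Lemma 6 to each class lists all such $z$. So Lemma 5 applies whenever $N$ is polynomial in $m$. On the DNNF part of $L$, leximax optimization is polynomial by Proposition 3 of Le Berre, Lonca and Marquis (2014).

Given a 3-CNF formula $\psi$ over $z_1,\dots,z_m$, keep the costs of the trap and give cost $g$ to $y_C$ for each clause $C$ of $\psi$. If $z$ satisfies $\psi$, then $X(z)$ costs $\pi$. If $\psi$ is unsatisfiable, every model of $\phi_m$ costs at least $\pi+g$. Hence every ratio below $1+g/\pi$ is NP-hard to achieve. It remains to choose the parameters.

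*Proposition 4.* Use type B with $g=1$, $K(m)=2^m$, $k=m+1$ and $\eta=1$. The number of variables and the bit lengths of the costs are polynomial in $m$. Lemma 5 handles the bases of multiplicity at most $2^m$. Any other base has more than $2^m$ pairs. For such a base, the algorithm of Proof 8 can use the list of all strings $z$ and still run in polynomial time.

*Proposition 5.* Decreasing $\delta$ strengthens the claim. So assume $\delta<1$, and also $\delta<1-\kappa$ if $\kappa<1$. Let $\eta=\delta$, and let $b$ be given by Lemma 6. Fix an integer $p\ge4$ with $p\delta/2>b$. Put $N=m^p$ and $K(m)=\lfloor N^\kappa\rfloor$, abbreviated to $K$. Conditioning does not increase the number of variables, so Lemma 5 covers all the bases allowed by the statement.

If $\kappa<1$, use type A with
$$a=\lceil N^{(1-\kappa-\delta)/2}\rceil+1,\qquad r=W=2aK,\qquad g=(a-1)r .$$
Here $aW=g+r$ and $a_0=ar$, as required. The classes contain
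$$(2r+4)U=O(m^ba^{2+\delta}K)=O(m^bN^{1-\delta/2})=o(N)$$
variables. Moreover $\pi=6rH$, so for large $m$,
$$g/\pi=\frac{a-1}{6H}>N^{(1-\kappa)/2-\delta}.$$

If $\kappa\ge1$, use type B with $g=\lceil N^{1-\delta/2}\rceil\le K$ and the least $k\ge1$ such that $2^{k-1}g\ge K$. Then $2^kg\le4K$ and $k=O(\log N)$. The classes contain $(4g+4k)U=o(N)$ variables. Moreover
$$\pi=4gH+12gH(2^k-1)\le48HK,$$
so $g/\pi>N^{1-\kappa-\delta}$ for large $m$.

In both cases there is room for the $O(m^3)$ clause variables, and we pad with variables of cost zero to reach exactly $N$. ∎

**Proof 11 (Proposition 6).** We use the algorithm of Guruswami and Sudan (1999). Given $n$ distinct points of $\mathbb F_q^2$, it lists all polynomials of degree at most $m$ that pass through more than $\sqrt{mn}$ of them, in time polynomial in $m$, $n$ and $q$.

Let $N=m^4$, $R=K+1$ and $k=\lfloor\log N/(4\log R)\rfloor$. Choose a prime $q$ between $24mk^3$ and $48mk^3$. Let $\Gamma(z)\subseteq\mathbb F_q^2$ be the graph of the polynomial whose $m$ coefficients are the bits of $z$. Use the reward trap with $\ell=q$ and
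$$V_j=\mathbb F_q^2\times[R^j],\qquad X(z)\cap V_j=\Gamma(z)\times[R^j].$$
Since $R^k\le m$, the classes contain at most $2q^2m=o(N)$ variables. Add the clause variables and pad to $N$.

Given an objective, mark a point in class $j$ if at least $R^j/(2k)$ of its copies belong to $C_j$. At most $6kq$ points are marked. The unmarked points of $\Gamma(z)$ account for at most $qR^j/(2k)$ elements of $X(z)\cap C_j$. If $X(z)$ is exposed in class $j$, then $\Gamma(z)$ therefore contains more than $q/(2k)\ge\sqrt{6kqm}$ marked points. All such $z$ can be listed in polynomial time, so Lemma 5 applies. The DNNF part is handled as in Proof 10.

Given a 3-CNF formula $\psi$, condition $\phi_m$ on $\bigwedge_{C\in\psi}\neg y_C$. The optimal reward is $kqR^k$ if $\psi$ is satisfiable, and at most $3qR^k$ otherwise. So every ratio below $k/3$ is NP-hard to achieve. For large $m$ we have $k/3>\log N/(13\log R)$, and the conditioned formula has at most $N$ variables. ∎
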